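\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Ric}{Ric}

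\title{\bf A Delay-Free Criterion for Stabilization and Optimal Control of Discrete-time Markov Jump Linear Systems at Every Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time Markov jump linear system (MJLS) with $n$ states and $L$ modes, observed state and mode, and a known constant input delay $d$. The available Riccati criteria for mean square stabilization treat one delay at a time, and their size grows with $d$. We give a necessary and sufficient condition for the system to be stabilizable at every delay, by a gain that may depend on the delay. The condition consists of at most $nL$ reduction steps and rank tests, none of which involves $d$. It requires no assumption on the system matrices or on the transition matrix. The same reduction yields the limit $\rho_*$ of the optimal mean square rate $\rho_d$. We prove that $0\le\rho_*-\rho_d\le C(\log d)/d$ for $d\ge2$, and that this order cannot be improved in general. For weights $Q\ge0$ and $R>0$, we also determine exactly when the coupled algebraic Riccati equation has a stabilizing solution at every delay.

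\bigskip
\noindent\textbf{Keywords:} Optimal control, stabilization, Markov jump linear system, input delay, delay margin, algebraic Riccati equation.
\end{abstract}

\section{Introduction}

MJLSs describe plants whose parameters switch at random, such as plants controlled over a lossy network. A network also delays the input. The controller must then choose an input before it knows the modes through which that input will act. How long a delay the plant can tolerate is therefore a basic design question.

Without delay, the infinite horizon theory is well developed. Optimal controllers are given by coupled algebraic Riccati equations (CAREs) \cite{CWC86,CFM05}. Their maximal and stabilizing solutions were studied in \cite{CM99}, and weak detectability in \cite{CV02}. For delay-free systems with multiplicative noise, bounds on the best achievable mean square rate were obtained in \cite{JNW25}, and stabilizability at an arbitrary rate is treated in \cite{LW26}. Willems and Willems \cite{WW76,WW83} gave geometric conditions for stabilizability at all noise intensities.

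For a deterministic plant, prediction removes an input delay \cite{Art82}, so stabilizability does not depend on $d$. This fails for stochastic plants. Riccati criteria at a given delay were obtained in \cite{ZLXF15} for white multiplicative noise and in \cite{LHZ18} for Markovian packet loss. Building on the finite horizon solution \cite{HLZ18}, Han, Li and Zhang \cite[Theorem 3]{HLZ19} treated the general MJLS. Under exact observability, they characterize stabilizability at a given $d$ by the solvability of a $d$-dependent CARE with a positivity condition. The dependence on the delay has been examined for special structures in which only the input channel is random. Delay margins for independent packet loss and control-dependent noise were studied in \cite{TZ17,TYZZW19}, and minimum phase plants with correlated channel noise in \cite{LLS24}. For a general MJLS, a criterion at fixed $d$ leaves two questions unanswered, and we have not found them answered elsewhere: 1) which systems are stabilizable at every delay, and 2) what mean square rate remains achievable as the delay grows?

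This paper answers both questions for every finite Markov chain, including periodic and reducible ones. We repeatedly factor out one of two kinds of invariant subspaces. The first kind consists of states that a deterministic input can steer to zero along all mode paths, however late that input starts. When there are no such states, we factor out a slowest part of the uncontrolled system and record its mean square rate. The largest recorded number $\rho_*$ is the limit of the optimal rate (Theorem \ref{th1}). The system is stabilizable at every delay if and only if $\rho_*\le1$ and a rank test holds whenever the recorded number equals $1$ (Theorem \ref{th2}). For $Q\ge0$ and $R>0$, one more delay-free condition, weaker than exact observability, decides whether the CARE has a stabilizing solution at every delay (Theorem \ref{th3}). Thus the infinite sequence of Riccati problems in \cite{HLZ19} is settled by one finite test.

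Section 2 states the problem and collects facts about a fixed delay. Section 3 describes the reduction and gives the main results. Section 4 contains three examples, and Section 5 concludes. The proofs are in the appendices.

Notations: A prime denotes transposition, $|\cdot|$ a Euclidean norm, and $\spr$ the spectral radius. For a random vector, $\|y\|=(\E|y|^2)^{1/2}$. For tuples of symmetric matrices, $X\ge0$ means $X_i\ge0$ for all $i$, $\langle X,Y\rangle=\sum_i\tr(X_iY_i)$, and $\tr X=\sum_i\tr X_i$. A star on an operator denotes the adjoint for this pairing. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),\qquad x(k)\in\mathbb{R}^n,\quad u(k)\in\mathbb{R}^m,\quad d\ge1.
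\end{equation}
Here $\theta(k)$ is a homogeneous Markov chain on $\{1,\dots,L\}$ with transition probabilities $\lambda_{ij}$. A pair $(i,j)$ with $\lambda_{ij}>0$ is an \emph{edge}, and a \emph{path} is a sequence of consecutive edges. Write $v(k)=u(k-d)$ and
\[
z(k)=\col\big(x(k),v(k),\dots,v(k+d-1)\big).
\]
The initial data $\theta(0)$ and $z(0)$ are deterministic and arbitrary. An input is \emph{admissible} if $u(k)$ is measurable with respect to $\F_k=\sigma(\theta(0),\dots,\theta(k))$ for every $k\ge0$. The cost is
\begin{equation}\label{cost}
J=\E\sum_{k=0}^\infty\big[x(k)'Qx(k)+u(k)'Ru(k)\big].
\end{equation}

\begin{definition}
System (\ref{sys}) is mean square stabilizable at delay $d$ if there is a gain $K=(K_1,\dots,K_L)$ such that $u(k)=K_{\theta(k)}z(k)$ gives $\E|x(k)|^2\to0$ for all initial data.
\end{definition}

The gain may use the whole of $z(k)$, as the optimal controller in \cite[Theorem 3]{HLZ19} does. The following assumption is needed only for the optimal control problem.

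\begin{assumption}\label{as1}
$Q\ge0$ and $R>0$.
\end{assumption}

\textbf{Problem 1}: Decide whether (\ref{sys}) is stabilizable at every delay, and whether at every delay the CARE yields a stabilizing controller that minimizes (\ref{cost}).

\subsection{Preliminaries}

Taking quotients leads to a slightly larger class of systems. A \emph{system} $\Sigma$ consists of a finite Markov chain, Euclidean spaces $\X_i$ (possibly zero), and maps $A_{ij}:\X_i\to\X_j$, $B_{ij}:\mathbb{R}^m\to\X_j$ on the edges, with
\begin{equation}\label{gen}
x(k+1)=A_{\theta(k)\theta(k+1)}x(k)+B_{\theta(k)\theta(k+1)}v(k),\qquad x(k)\in\X_{\theta(k)}.
\end{equation}
System (\ref{sys}) is the case $\X_i=\mathbb{R}^n$, $A_{ij}=A_i$, $B_{ij}=B_i$. Definition 1 applies to (\ref{gen}) without change. A trajectory with $v\equiv0$ is a \emph{free motion}.

Along an edge $(i,j)$, the vector $z=\col(x,v_0,\dots,v_{d-1})$ moves to
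\[
z_j^+=\bA_{ij}z+\bB u=\col(A_{ij}x+B_{ij}v_0,\ v_1,\dots,v_{d-1},\ u).
\]
The second moments $\E[x(k)x(k)'\mathbf{1}_{\{\theta(k)=j\}}]$ of a free motion, and those of $z(k)$ under a gain $K$, are propagated by
\[
\T(X)_j=\sum_i\lambda_{ij}A_{ij}X_iA_{ij}',\qquad
\T_K(\bX)_j=\sum_i\lambda_{ij}(\bA_{ij}+\bB K_i)\bX_i(\bA_{ij}+\bB K_i)',
\]
respectively. The \emph{optimal mean square rate} at delay $d$ is
\[
\rho_d(\Sigma)=\inf_K\spr(\T_K).
\]
It is zero if all $\X_i$ are zero. We use the Perron--Frobenius theorem in the following form \cite[Chapter 1]{BP94}. If a linear map preserves a nonzero closed pointed convex cone in a finite-dimensional space, then its spectral radius on the span of the cone is an eigenvalue with an eigenvector in the cone.

For weights $\bQ\ge0$ and $R>0$, the Riccati map is defined on tuples $P\ge0$ by
\begin{equation}\label{ric}
z'\Ric(P)_iz=\min_u\Big\{z'\bQ z+u'Ru+\sum_j\lambda_{ij}(z_j^+)'P_jz_j^+\Big\}.
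\end{equation}
For $\rho>0$, a \emph{$\rho$-certificate} is a nonzero tuple $Y\ge0$ such that
\begin{equation}\label{cert}
\rho\,z'Y_iz\le\sum_j\lambda_{ij}(z_j^+)'Y_jz_j^+\qquad\text{for all }i,z,u.
\end{equation}
The next lemma is standard delay-free theory \cite{CFM05} applied to $z$. We include a proof because of the edge-dependent coefficients.

\begin{lemma}\label{l1}
For a system $\Sigma$ and a delay $d$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma$ is stabilizable at delay $d$;
\item[(b)] for all initial data, some admissible input gives $\sum_k\E(|z(k)|^2+|u(k)|^2)<\infty$;
\item[(c)] $P=\Ric(P)$ with $\bQ=I$ and $R=I$ has a positive definite solution;
\item[(d)] $\rho_d(\Sigma)<1$.
\end{enumerate}
Moreover, for $\rho>0$, a $\rho$-certificate exists if and only if $\rho_d(\Sigma)\ge\rho$.
\end{lemma}
\emph{Proof}. See Appendix A.

\medskip
A family $S=(S_i)$ of subspaces $S_i\subset\X_i$ is \emph{invariant} if $A_{ij}S_i\subset S_j$ on every edge. Let $\pi_i$ be the orthogonal projection onto $S_i^\perp$. The \emph{quotient} $\Sigma/S$ has spaces $S_i^\perp$ and maps $\pi_jA_{ij}|_{S_i^\perp}$ and $\pi_jB_{ij}$. Its state is $\pi_{\theta(k)}x(k)$. We say that a certificate \emph{vanishes on $S$} if $Y_i\col(x,0)=0$ for all $i$ and all $x\in S_i$.

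Let $\cC$ be a communicating class of the chain that contains an edge. Let $\kappa>0$ and $h>0$ be the Perron root and a right Perron vector of $(\lambda_{ij})_{i,j\in\cC}$. Define $\Sigma^\cC$ to be the system on $\cC$ with data
\begin{equation}\label{doob}
\frac{\lambda_{ij}h_j}{\kappa h_i},\qquad\sqrt\kappa\,A_{ij},\qquad\sqrt\kappa\,B_{ij}.
\end{equation}
Its chain is irreducible. If the original chain is irreducible, then $\Sigma^\cC=\Sigma$.

\begin{lemma}\label{l2}
1) $\rho_d(\Sigma)\le\rho_{d+1}(\Sigma)$.

2) If $S$ is invariant, then $\rho_d(\Sigma/S)\le\rho_d(\Sigma)$. If $\rho>\rho_d(\Sigma/S)$, then no $\rho$-certificate of $\Sigma$ vanishes on $S$.

3) $\rho_d(\Sigma)=\max_\cC\rho_d(\Sigma^\cC)$, where $\cC$ runs over the classes that contain an edge.
\end{lemma}
\emph{Proof}. See Appendix B.

\section{Main Results}

We first construct two invariant families and state three lemmas about them. Up to and including Lemma \ref{l5}, the chain of $\Sigma$ is irreducible and $\X=\bigoplus_i\X_i\ne0$.

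\medskip
\noindent\textbf{A slowest family.} Let $r=r(\Sigma)\ge0$ be the least eigenvalue of $\T$ that has an eigenvector $X\ge0$. Choose such an $X$ and put
\[
M_i=\range X_i .
\]
The identity $\sum_i\lambda_{ij}A_{ij}X_iA_{ij}'=rX_j$ shows that $M=M(\Sigma)$ is a nonzero invariant family.

\medskip
\noindent\textbf{The deadbeat family.} Let $p$ be the period of the chain. Give each mode a phase $\phi(i)\in\mathbb{Z}/p\mathbb{Z}$ so that $\phi(j)=\phi(i)+1$ on every edge. A \emph{coherent trajectory} is a sequence of pairs $\xi(k)\in\X$, $\nu(k)\in(\mathbb{R}^m)^p$ such that
\begin{equation}\label{coh}
\xi_j(k+1)=A_{ij}\xi_i(k)+B_{ij}\nu_{\phi(i)}(k)\qquad\text{on every edge }(i,j).
\end{equation}
If $\theta(0)=i$ and $x(0)=\xi_i(0)$, then the deterministic input $v(k)=\nu_{\phi(i)+k}(k)$ gives $x(k)=\xi_{\theta(k)}(k)$ along every mode path.

Stack the equations (\ref{coh}) as $\cE\xi(k+1)=\cA\xi(k)+\cB\nu(k)$. The map $\cE$ is injective, since every mode is the end of an edge. In the manner of geometric control theory \cite{Won85}, define
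\begin{align}
\cN_0&=\{0\},&\cN_{s+1}&=\{\xi:\cA\xi\in\cE\cN_s+\range\cB\},\label{Nrec}\\
\cW_0&=\cN_{\dim\X},&\cW_{s+1}&=\{\xi:\cA\xi\in\cE\cW_s\}.\label{Wrec}
\end{align}
The first sequence increases and is constant from index $\dim\X$ on. Hence $\cW_1\subset\cW_0$, so the second sequence decreases and is constant from index $\dim\X$ on. Put
\[
\cW=\cW_{\dim\X},\qquad D_i=\{\xi_i:\xi\in\cW\}.
\]
By construction, $\xi\in\cW$ if and only if, for every $s$, some coherent trajectory starts at $\xi$, has its first $s$ inputs equal to zero, and reaches zero in finite time. Since $\cA\cW\subset\cE\cW$, the family $D=D(\Sigma)$ is invariant.

\begin{lemma}\label{l3}
1) If $r>0$, there are constants $c>0$ and $q\ge0$ such that every free motion satisfies
\[
\E|x(k)|^2\ge c\,(k+1)^{-q}r^k|x(0)|^2,\qquad k\ge0 .
\]

2) For every $d$, $\rho_d(\Sigma)=\rho_d(\Sigma/D)$ and $\rho_d(\Sigma)\le\max\{r,\rho_d(\Sigma/M)\}$.
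\end{lemma}
\emph{Proof}. See Appendix C.

\medskip
The value $r=1$ calls for a test of Hautus type. Let $F_{ij}:M_i\to M_j$ be the restriction of $A_{ij}$. For linear maps $Z_i:M_i\to\X_i$, define
\begin{equation}\label{G}
G^0_i=\sum_j\lambda_{ij}B_{ij}'Z_jF_{ij},\qquad G_i^{s+1}=\sum_j\lambda_{ij}G_j^sF_{ij}.
\end{equation}
We say that $(\mathrm{H}_d)$ holds if $Z=0$ is the only solution of the linear equations
\begin{equation}\label{H}
Z_i=\sum_j\lambda_{ij}A_{ij}'Z_jF_{ij},\qquad G_i^d=0\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{l4}
Suppose $r=1$. Then $\rho_d(\Sigma)<1$ if and only if $\rho_d(\Sigma/M)<1$ and $(\mathrm{H}_d)$ holds. Furthermore, $(\mathrm{H}_{d+1})$ implies $(\mathrm{H}_d)$, and the conditions $(\mathrm{H}_d)$ with $d\ge\dim\X$ are all equivalent.
\end{lemma}
\emph{Proof}. See Appendix D.

\medskip
The next lemma is the main step. It says that if the deadbeat family is zero, then feedback with a long delay can barely improve on even the slowest free motion.

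\begin{lemma}\label{l5}
If $D(\Sigma)=0$, there is a constant $C$ such that
\[
\rho_d(\Sigma)\ge r(\Sigma)-C\,\frac{\log d}{d}\qquad\text{for all }d\ge2.
\]
\end{lemma}
\emph{Proof}. See Appendix E.

\medskip
We now return to system (\ref{sys}), with an arbitrary transition matrix, and write $\rho_d$ for its optimal rate.

\medskip
\noindent\textbf{The reduction.} For each communicating class $\cC$ that contains an edge, start from $\Sigma_0=\Sigma^\cC$. Repeat the following step until all state spaces are zero.
\begin{itemize}
\item If $D(\Sigma_t)\ne0$, put $\Sigma_{t+1}=\Sigma_t/D(\Sigma_t)$.
\item Otherwise, record the number $r(\Sigma_t)$ and put $\Sigma_{t+1}=\Sigma_t/M(\Sigma_t)$.
\end{itemize}
Each step lowers $\dim\X$, so there are at most $nL$ steps over all classes. No step involves $d$. Let $\rho_*$ be the largest recorded number, with $\rho_*=0$ if nothing is recorded. A step is \emph{critical} if it records the number $1$. The \emph{core} of a class is the first $\Sigma_t$, if any, at which a number greater than $1$ is recorded. The following results hold for every choice of the eigenvectors that define the families $M(\Sigma_t)$.

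\begin{theorem}\label{th1}
There is a constant $C$, depending only on the matrices $A_i$, $B_i$ and the transition matrix, such that
\begin{equation}\label{rate}
\rho_*-C\,\frac{\log d}{d}\le\rho_d\le\rho_*\qquad\text{for all }d\ge2.
\end{equation}
In particular, $\rho_d$ is nondecreasing with limit $\rho_*$. There is a scalar system with two modes for which $\rho_*-\rho_d\ge c(\log d)/d$ for all large $d$.
\end{theorem}

\begin{theorem}\label{th2}
1) For each $d\ge1$, system (\ref{sys}) is mean square stabilizable at delay $d$ if and only if $(\mathrm{H}_d)$ holds at every critical step and every core is stabilizable at delay $d$.

2) System (\ref{sys}) is mean square stabilizable at every delay if and only if
\begin{equation}\label{main}
\rho_*\le1\quad\text{and}\quad(\mathrm{H}_{nL})\text{ holds at every critical step.}
\end{equation}

3) If $\rho_*>1$, the system is not stabilizable at any $d\ge2$ with $C(\log d)/d\le\rho_*-1$, where $C$ is the constant in (\ref{rate}). If $\rho_*\le1$ and (\ref{main}) fails, it is not stabilizable at any $d\ge nL$.
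\end{theorem}
\emph{Proof of Theorems \ref{th1} and \ref{th2}}. See Appendix F.

\medskip
For generic state matrices with $L\ge2$ and positive transition probabilities, the reduction has a single step.

\begin{corollary}\label{cor}
Suppose that all $\lambda_{ij}$ are positive. Suppose also that the $A_i$ are invertible, are not all equal, and have no common invariant subspace other than $0$ and $\mathbb{R}^n$. Then $\rho_*=\spr(\T)$ for all $B_1,\dots,B_L$. In particular, if $\spr(\T)>1$, no choice of input matrices makes the system stabilizable at every delay.
\end{corollary}
\emph{Proof}. See Appendix F.

\medskip
We turn to optimal control. For system (\ref{sys}), $\bA_{ij}=\bA_i$. With $\bQ=\diag(Q,0,\dots,0)$ and $\hat P_i=\sum_j\lambda_{ij}P_j$, the equation $P=\Ric(P)$ is the CARE
\begin{equation}\label{care}
P_i=\bQ+\bA_i'\hat P_i\bA_i-K_i'W_iK_i,\qquad W_i=R+\bB'\hat P_i\bB,\qquad K_i=-W_i^{-1}\bB'\hat P_i\bA_i .
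\end{equation}
This is the augmented form that is used in \cite[Appendix D]{HLZ19}. A solution $P\ge0$ is \emph{stabilizing} if $\spr(\T_K)<1$. In place of exact observability we use the condition
\begin{equation}\label{O}
\T(X)=X,\quad X\ge0,\quad QX_i=0\ \text{for all }i\qquad\Longrightarrow\qquad X=0,
\end{equation}
where $\T$ is the free operator of (\ref{sys}).

\begin{theorem}\label{th3}
Under Assumption \ref{as1}, the CARE (\ref{care}) has a stabilizing solution at every delay if and only if (\ref{main}) and (\ref{O}) hold. At a given delay, it has one if and only if (\ref{O}) and the conditions of Theorem \ref{th2}, part 1), hold.

The stabilizing solution is unique. The controller
\[
u(k)=K_{\theta(k)}z(k)
\]
is the unique minimizer of (\ref{cost}) among admissible inputs with $\E|x(k)|^2\to0$, and the optimal cost is $z(0)'P_{\theta(0)}z(0)$.
\end{theorem}
\emph{Proof}. See Appendix G.

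\begin{remark}
If (\ref{O}) fails, the ranges of the $X_i$ form a nonzero invariant family inside $\ker Q$. Hence exact observability from every initial mode implies (\ref{O}). The converse is false, as $Q=0$ and $\spr(\T)<1$ show. The passage from stabilizability to a stabilizing solution at one fixed delay follows the classical theory of maximal solutions \cite{CM99,CFM05}. What is new in Theorem \ref{th3} is the delay-free condition (\ref{main}) and the reduction to cores.
\end{remark}

\begin{remark}
A delay-dependent Riccati equation is needed for the stabilizability test only on the cores, where Lemma \ref{l1}(c) applies. If $\rho_*\le1$, there are no cores, and stabilizability at each single delay is decided by the linear equations (\ref{H}).
\end{remark}

\section{Numerical Examples}

In all three examples there are two modes, $w(k)=\pm1$ is the value attached to $\theta(k)$, and all transition probabilities are positive. The right side of (\ref{coh}) does not depend on $j$. Therefore, for $k\ge1$, a coherent trajectory has $\xi_1(k)=\xi_2(k)$, and the terms that multiply $w$ must cancel.

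\medskip
\noindent\textbf{Example 1 (the order in Theorem \ref{th1} is attained).} Let the $w(k)$ be independent and uniformly distributed, and let
\[
x(k+1)=2x(k)+(1+w(k))v(k).
\]
Coherence forces $\nu(k)=0$ for $k\ge1$. Hence $D=0$ and $\rho_*=r=4$.

To bound $\rho_d$ we use the usual predictor (compare \cite{ZLXF15,TZ17})
\[
y(k)=2^{d-1}x(k+1)+\sum_{l=1}^{d-1}2^{d-1-l}v(k+l).
\]
It is a linear function of $z(k)$ with coefficients depending on $\theta(k)$, and
\[
y(k+1)=2y(k)+u(k)+2^{d-1}w(k+1)u(k+1-d).
\]
Let $s_d>1$ solve $s_d^{d-1}(s_d-1)=1$. Put $\psi=1-1/s_d$ and $u(k)=-2\psi y(k)$. For $k\ge d-1$,
\[
\E y(k+1)^2=4(1-\psi)^2\,\E y(k)^2+4^d\psi^2\,\E y(k+1-d)^2 .
\]
Since $s_d(1-\psi)^2+s_d^d\psi^2=1$, induction gives $\E y(k)^2=O((4/s_d)^k)$. For large $k$, the entries of $z(k)$ are fixed linear combinations of $y(k-1),\dots,y(k-d)$. Thus $\rho_d\le4/s_d$. The equation for $s_d$ gives $s_d-1\sim(\log d)/d$, and so
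\[
\rho_*-\rho_d\ge(4+o(1))\,\frac{\log d}{d}.
\]

\medskip
\noindent\textbf{Example 2 (more than one step).} Let
\[
x(k+1)=\begin{bmatrix}2&0\\ w(k)&3\end{bmatrix}x(k)+\begin{bmatrix}1&\varepsilon w(k)\\ w(k)&1\end{bmatrix}v(k).
\]
For $\varepsilon=0$, the deadbeat family is the second coordinate axis. The quotient is $x_1(k+1)=2x_1(k)+v_1(k)$, whose deadbeat family is the whole line. Nothing is recorded, so $\rho_*=0$. The system is stabilizable at every delay, although both of its matrices are random and its free rate is $9$.

For $\varepsilon\ne0$, coherence forces $v_2=0$ and $v_1=-x_1$ for $k\ge1$. The resulting dynamics $\diag(1,3)$ and the matrices $A_i$ are invertible, so $D=0$. The only nonzero invariant families are the second axis and the whole plane, and on both $\T$ has spectral radius $9$. Hence $r=9$ and $\rho_*=9$. The delay margin is finite for every $\varepsilon\ne0$.

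\medskip
\noindent\textbf{Example 3 (a critical step).} Let the chain keep its mode with probability $(1+\beta)/2$, where $|\beta|<1$, and let
\[
x(k+1)=x(k)+w(k)v(k).
\]
As in Example 1, $D=0$, and here $\rho_*=r=1$. The first equation of (\ref{H}) gives $Z_1=Z_2$, and then $G_i^d=\pm\beta^dZ_1$. The system is therefore stabilizable at every delay if $\beta\ne0$, and at no delay $d\ge1$ if $\beta=0$. So the rank test in (\ref{main}) cannot be dropped.

\section{Conclusion}

A reduction with at most $nL$ steps, together with rank tests at its critical steps, decides whether an MJLS with observed state and mode is mean square stabilizable at every constant input delay. The reduction also gives the limit of the optimal rate, which is approached with an error of order at most $(\log d)/d$. For $Q\ge0$ and $R>0$, adding the condition (\ref{O}) characterizes the existence of a stabilizing solution of the CARE at every delay. When a core is present, the delay margin is finite. We have not given a closed formula for it.

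\appendix

\section{Proof of Lemma 1}

Let $P^N=\Ric^N(0)$ with $\bQ=I$ and $R=I$. By dynamic programming, $z'P_i^Nz$ is the optimal $N$-step cost from $(i,z)$. Hence $P^N$ is nondecreasing in $N$.

\emph{(a) implies (b).} Under a fixed gain, $\E|x(k)|^2$ satisfies a linear recurrence with constant coefficients. If it tends to zero, it does so exponentially. By (\ref{gen}), $\sum_k\E|B_{\theta(k)\theta(k+1)}v(k)|^2<\infty$. Put
\[
\Xi_i=\E\big[B_{\theta(d)\theta(d+1)}'B_{\theta(d)\theta(d+1)}\mid\theta(0)=i\big].
\]
Then $\sum_k\E[u(k)'\Xi_{\theta(k)}u(k)]<\infty$. Replace $u(k)$ by its orthogonal projection onto $\range\Xi_{\theta(k)}$. The discarded part is annihilated almost surely by $B_{\theta(k+d)\theta(k+d+1)}$, so $x$ is unchanged. The new input is admissible and square summable, which gives (b).

\emph{The other implications.} If (b) holds, $P^N$ is bounded. If $P^N$ is bounded, its limit satisfies $P=\Ric(P)\ge I$, which is (c). If (c) holds, the minimizing gain in (\ref{ric}) satisfies $P\ge I+\T_K^*(P)$, so $\spr(\T_K)<1$, which is (d). Clearly (d) implies (a).

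\emph{Certificates.} Iterating (\ref{cert}) gives, for every admissible input,
\begin{equation}\label{iter}
\rho^k\,z(0)'Y_{\theta(0)}z(0)\le\E\big[z(k)'Y_{\theta(k)}z(k)\big].
\end{equation}
If $\spr(\T_K)<\rho$ for some $K$, this forces $Y=0$.

Conversely, suppose $\rho_d(\Sigma)\ge1$. Then $P^N$ is unbounded. From $P^N\le\Ric(P^N)$ we have
\[
z'P_i^Nz\le|z|^2+|u|^2+\sum_j\lambda_{ij}(z_j^+)'P_j^Nz_j^+\qquad\text{for all }i,z,u .
\]
Any limit point of $P^N/\tr P^N$ is therefore a $1$-certificate. This argument does not use the special form of $\bA_{ij}$ and $\bB$. Applying it to $\rho^{-1/2}\bA_{ij}$ and $\rho^{-1/2}\bB$ gives the assertion for every $\rho>0$. \hfill$\Box$

\section{Proof of Lemma 2}

We use the last assertion of Lemma \ref{l1} throughout.

1) A $\rho$-certificate at delay $d$, regarded as a quadratic form that ignores the last stored input, is a $\rho$-certificate at delay $d+1$.

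2) The map $\col(x,v_0,\dots,v_{d-1})\mapsto\col(\pi_ix,v_0,\dots,v_{d-1})$ is onto and carries the dynamics of $\Sigma$ to those of $\Sigma/S$. A $\rho$-certificate of $\Sigma/S$ thus pulls back to one of $\Sigma$. Conversely, a $\rho$-certificate of $\Sigma$ that vanishes on $S$ factors through this map and gives one of $\Sigma/S$.

3) Let $Y$ be a $\rho$-certificate of $\Sigma$. Among the communicating classes on which $Y$ is nonzero, choose a class $\cC$ from which no other such class can be reached. For $i\in\cC$, only terms with $j\in\cC$ contribute to (\ref{cert}). In particular $\cC$ contains an edge. Dividing by $\kappa h_i$ gives
\[
\frac\rho\kappa\,z'\frac{Y_i}{h_i}z\le\sum_{j\in\cC}\frac{\lambda_{ij}h_j}{\kappa h_i}\,(z_j^+)'\frac{Y_j}{h_j}z_j^+ .
\]
So $(Y_i/h_i)_{i\in\cC}$ is a $(\rho/\kappa)$-certificate of the system $\tilde\Sigma^\cC$ that has the transition probabilities of (\ref{doob}) and the unscaled maps $A_{ij}$, $B_{ij}$. Conversely, a $(\rho/\kappa)$-certificate of $\tilde\Sigma^\cC$, multiplied by $h_i$ and extended by zero, is a $\rho$-certificate of $\Sigma$. Hence $\rho_d(\Sigma)=\max_\cC\kappa\,\rho_d(\tilde\Sigma^\cC)$.

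Finally, multiplying $x(k)$ and $v(k)$ by $\kappa^{k/2}$ maps trajectories of $\tilde\Sigma^\cC$ bijectively to trajectories of $\Sigma^\cC$, and constant gains to constant gains. Thus $\rho_d(\Sigma^\cC)=\kappa\,\rho_d(\tilde\Sigma^\cC)$. \hfill$\Box$

\section{Proof of Lemma 3}

1) Let $\mathcal{P}$ be the spectral projection of $\T$ for the eigenvalues of modulus at least $r$. The cone $\{U\ge0:\mathcal{P}U=0\}$ is closed, convex, pointed and invariant under $\T$. If it were nonzero, it would contain an eigenvector with eigenvalue in $[0,r)$, contrary to the definition of $r$. By compactness, $|\mathcal{P}U|\ge c\tr U$ for all $U\ge0$.

On the range of $\mathcal{P}$, the operator $\T$ is invertible, and by the Jordan form $\T^{-k}$ has norm at most $C(k+1)^qr^{-k}$. Therefore, for $U\ge0$,
\[
\tr\T^k(U)\ge c\,|\T^k(\mathcal{P}U)|\ge c\,(k+1)^{-q}r^k\tr U .
\]
Take $U_{\theta(0)}=x(0)x(0)'$ and the other components zero.

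2) Let $x\in D_i$. By the description of $\cW$ with $s=d$, a deterministic input with $v(0)=\dots=v(d-1)=0$ steers $z(0)=\col(x,0)$ to $z(k)=0$ for some $k$, along every mode path from $i$. By (\ref{iter}), every certificate vanishes on $D$. Lemma \ref{l1} and Lemma \ref{l2}, part 2), give $\rho_d(\Sigma)=\rho_d(\Sigma/D)$.

Next let $Y$ be a $\rho$-certificate with $\rho>r$, and let $Y^0$ be its upper left block, which acts on $x$. Taking $z=\col(x,0)$ and $u=0$ in (\ref{cert}) gives $\rho Y^0\le\T^*(Y^0)$. Pairing with the eigenvector $X$ gives $\rho\langle Y^0,X\rangle\le r\langle Y^0,X\rangle$, so $\langle Y^0,X\rangle=0$. Since $Y\ge0$, it vanishes on $M$. By Lemma \ref{l2}, part 2), there is thus no $\rho$-certificate with $\rho>\max\{r,\rho_d(\Sigma/M)\}$. \hfill$\Box$

\section{Proof of Lemma 4}

For arbitrary linear maps $Z_i:M_i\to\X_i$ and $G_i^s:M_i\to\mathbb{R}^m$, $0\le s<d$, define the bilinear forms
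\begin{equation}\label{bil}
b_i(z,\eta)=x'Z_i\eta+\sum_{s=0}^{d-1}v_s'G_i^s\eta,\qquad\eta\in M_i .
\end{equation}
Comparing the coefficients of $x,v_0,\dots,v_{d-1}$ and $u$ shows that the identity
\begin{equation}\label{mart}
\sum_j\lambda_{ij}\,b_j(z_j^+,F_{ij}\eta)=b_i(z,\eta)\qquad\text{for all }i,z,u,\eta
\end{equation}
holds if and only if the $G^s$ are given by (\ref{G}) and $Z$ solves (\ref{H}).

\emph{Necessity.} Suppose $\rho_d(\Sigma)<1$. Then $\rho_d(\Sigma/M)<1$ by Lemma \ref{l2}. Let $Z$ solve (\ref{H}). Let $z(k)$ be a trajectory under a gain with $\spr(\T_K)<1$, and let $\eta(k)$ be a free motion with $\eta(0)\in M_{\theta(0)}$, driven by the same chain. The initial second moment of $\eta$ is dominated by a multiple of $X$, and $\T(X)=X$. Hence $\E|\eta(k)|^2$ is bounded. By (\ref{mart}) and the Cauchy--Schwarz inequality,
\[
b_{\theta(0)}(z(0),\eta(0))=\E\,b_{\theta(k)}(z(k),\eta(k))\to0 .
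\]
The initial data are arbitrary, so $Z=0$.

\emph{Sufficiency.} Suppose that $\rho_d(\Sigma/M)<1$, that $(\mathrm{H}_d)$ holds, and that $Y$ is a $1$-certificate of $\Sigma$. The quadratic forms
\[
e_i(z,u)=\sum_j\lambda_{ij}(z_j^+)'Y_jz_j^+-z'Y_iz
\]
are nonnegative. With $Y^0$ as in Appendix C, we have $\T^*(Y^0)-Y^0\ge0$ and $\langle\T^*(Y^0)-Y^0,X\rangle=0$. Hence $e_i(\col(\eta,0),0)=0$ for all $\eta\in M_i$.

A zero of a nonnegative quadratic form lies in the kernel of its bilinear form. This says exactly that $b_i(z,\eta)=z'Y_i\col(\eta,0)$ satisfies (\ref{mart}). These forms are of the type (\ref{bil}), so $(\mathrm{H}_d)$ gives $Z=0$, and then (\ref{G}) gives $G^s=0$ for all $s$. Thus $Y$ vanishes on $M$, contrary to Lemma \ref{l2}. So there is no $1$-certificate, and $\rho_d(\Sigma)<1$.

\emph{Dependence on $d$.} The map $G^s\mapsto G^{s+1}$ applies the same linear operator to each of the $m$ rows. That operator acts on a space of dimension $\sum_i\dim M_i\le\dim\X$. The kernels of its powers increase and are constant from the power $\dim\X$ on. \hfill$\Box$

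\section{Proof of Lemma 5}

We may assume $r>0$. Put $g=\sqrt r$. Since $D=0$, we have $\cW=0$. In this appendix, the constants $c$ and $C$ depend only on $\Sigma$, and never on $d$, $\rho$ or $\gamma$.

Step 1 is an algebraic estimate for sequences that are nearly coherent. Step 2 shows that a suitable nearly optimal trajectory depends only weakly on the mode path. Step 3 combines the two.

\subsection*{Step 1: nearly coherent sequences}

\textbf{Claim.} \emph{There are integers $N,q_1\ge0$ and a constant $C$ with the following property. Let $0<\gamma<g$. Let $\chi(k)=\col(\xi(k),\nu(k))$, $k\ge k_0$, be random vectors with $\sup_k\gamma^{-k}\|\chi(k)\|<\infty$. Suppose that the residual}
\[
\epsilon(k)=\cE\xi(k+1)-\cA\xi(k)-\cB\nu(k)
\]
\emph{satisfies $\|\epsilon(k)\|\le a\gamma^k$ for all $k\ge k_0$. Then, for every $k\ge k_0$ with $\nu(k)=\dots=\nu(k+N)=0$,}
\begin{equation}\label{claim}
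\|\xi(k)\|\le Ca\,(g-\gamma)^{-q_1}\gamma^k .
\end{equation}

The proof uses the Smith form as in behavioral systems theory \cite{PW98}. Put $\cH(\zeta)=[\zeta\cE-\cA,\ -\cB]$, and let $\sigma$ be the forward shift, so that $\epsilon=\cH(\sigma)\chi$. Over $\mathbb{C}[\zeta]$, write
\[
\cH=U\begin{bmatrix}\diag(f_1,\dots,f_l)&0\\0&0\end{bmatrix}V,
\]
where $U$ and $V$ have polynomial inverses, and the $f_s$ are monic and divide $f=f_l$. Let $V_1$ consist of the first $l$ rows of $V$. Then $fV_1=\Gamma\cH$ for some polynomial matrix $\Gamma$. Factor $f=f_+f_-$ into monic polynomials, where the roots of $f_+$ have modulus at least $g$ and those of $f_-$ have modulus less than $g$. Let $q_1=\deg f_+$ and $y=f_-(\sigma)V_1(\sigma)\chi$. Then
\[
f_+(\sigma)y=\Gamma(\sigma)\epsilon .
\]
If a sequence $\tilde y$ satisfies $\|\tilde y(k)\|=O(\gamma^k)$, and if $|\alpha|\ge g$, then
\[
\tilde y(k)=-\sum_{s\ge0}\alpha^{-s-1}\big[(\sigma-\alpha)\tilde y\big](k+s).
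\]
So a bound $a'\gamma^k$ on $\|[(\sigma-\alpha)\tilde y](k)\|$ gives the bound $a'\gamma^k/(g-\gamma)$ on $\|\tilde y(k)\|$. Applying this once for each root of $f_+$, we obtain
\begin{equation}\label{ybound}
\|y(k)\|\le Ca\,(g-\gamma)^{-q_1}\gamma^k,\qquad k\ge k_0.
\end{equation}

Next we show that
\[
\Phi(\zeta)=\col\big(\cH(\zeta),\ f_-(\zeta)V_1(\zeta),\ [0\ \ I]\big)
\]
has full column rank at every $\alpha\in\mathbb{C}$. A nonzero vector in the kernel of $\Phi(\alpha)$ has the form $\col(\bar\xi,0)$ with $\cA\bar\xi=\alpha\cE\bar\xi$. The real and imaginary parts of $\alpha^k\bar\xi_{\theta(k)}$ are free motions. For some initial mode, one of them starts at a nonzero state, so Lemma \ref{l3}, part 1), gives $|\alpha|\ge g$. Hence $f_-(\alpha)\ne0$, and therefore $V_1(\alpha)\col(\bar\xi,0)=0$.

It follows that the polynomial vector $V(\zeta)^{-1}V(\alpha)\col(\bar\xi,0)$ is annihilated by $\cH(\zeta)$ for all $\zeta$. Its value at $\alpha$ is $\col(\bar\xi,0)$, so we may write it as
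\[
\col(\bar\xi,0)+(\zeta-\alpha)\sum_{s=0}^{\bar s}\col(\xi^s,\nu^s)\zeta^s .
\]
Since $\cH(\zeta)\col(\bar\xi,0)=(\zeta-\alpha)\cE\bar\xi$, we get $\cH(\zeta)\sum_s\col(\xi^s,\nu^s)\zeta^s=-\cE\bar\xi$. Comparing coefficients gives
\[
\xi^{\bar s}=0,\qquad\cE\xi^{s-1}=\cA\xi^s+\cB\nu^s\quad(1\le s\le\bar s),\qquad\cE\bar\xi=\cA\xi^0+\cB\nu^0 .
\]
This is a complex coherent trajectory that goes from $0$ to $\bar\xi$ in $\bar s+1$ steps.

Given $t\ge0$, start this trajectory at time $t$, with zero state and input before that time. Multiply it by $\alpha^{t+\bar s+1}$ and subtract it from the coherent trajectory $\col(\alpha^k\bar\xi,0)$. The result starts at $\bar\xi$, has its first $t$ inputs equal to zero, and reaches zero at time $t+\bar s+1$. As $t$ is arbitrary, the real and imaginary parts of $\bar\xi$ lie in $\cW=0$. This is a contradiction.

Thus $\Phi$ has full column rank everywhere. Its Smith form then shows that it has a polynomial left inverse $\Psi$, of degree $N$ say. Hence $\chi=\Psi(\sigma)\col(\epsilon,y,\nu)$. Now (\ref{claim}) follows from (\ref{ybound}) and the bound on $\epsilon$. This proves the Claim.

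\subsection*{Step 2: comparing two mode paths}

By irreducibility, there is $\tau\ge1$ such that, whenever $\phi(j)=\phi(i)+\tau$, some path $\omega_{ij}$ of $\tau$ edges leads from $i$ to $j$. Fix these paths and put $\ell=\tau+1$. Suppose that $d\ge2\ell+N$ and $\rho_d(\Sigma)<r$. Choose $\rho$ with
\[
\max\{\rho_d(\Sigma),r/4\}<\rho<r,\qquad\text{and put }\gamma=\sqrt\rho .
\]
In terms of $v$, admissibility means that $v(k)$ is deterministic for $k\le d$ and $\F_{k-d}$-measurable for $k>d$. Let $\mu$ be the infimum of
\[
\mathcal{J}=\sum_{k\ge0}\rho^{-k}\,\E\big(|x(k)|^2+|v(k)|^2\big)
\]
over all initial modes, all $x(0)$ with $|x(0)|=1$, and all admissible $v$ with
\begin{equation}\label{zero}
v(0)=\dots=v(d-\ell)=0 .
\end{equation}
Clearly $\mu\ge1$. Also $\mu<\infty$, because some gain has $\spr(\T_K)<\rho$ and the stored inputs may be taken to be zero. Fix a trajectory in this class with $\mathcal{J}\le2\mu$. We have no useful upper bound on $\mu$, but it will cancel.

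For $t\ge0$, the inputs $v(t),\dots,v(t+\tau)$ are $\F_t$-measurable. For a path $\omega$ of $\ell$ edges starting at $\theta(t)$, let $x_t^\omega$ be the state reached from $x(t)$ along $\omega$ under these inputs. Define the $\F_t$-measurable variable
\[
\Delta_t=\max\big\{|x_t^\omega-x_t^{\tilde\omega}|:\ \omega\text{ and }\tilde\omega\text{ end at the same mode}\big\}.
\]
We bound $\Delta_t$ by changing one block of the mode sequence, much as in the resampling argument of Efron and Stein \cite{ES81}.

Fix a history $\theta(0),\dots,\theta(t)$ of positive probability, and two such paths $\omega,\tilde\omega$ ending at $j$. Let $\hat\theta$ be a copy of the chain started at $j$. Evaluate the fixed trajectory on two mode sequences: the history followed by $\omega$ and then $\hat\theta$, and the history followed by $\tilde\omega$ and then $\hat\theta$. Let $(\hat x(s),\hat v(s))$ be the difference of the two evaluations at time $t+\ell+s$.

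By linearity, $(\hat x,\hat v)$ solves (\ref{gen}) driven by $\hat\theta$, with $\hat x(0)=x_t^\omega-x_t^{\tilde\omega}$. The input $v(t+\ell+s)$ depends only on the modes up to time $t+\ell+s-d$. Hence $\hat v$ is admissible for $\hat\theta$, and $\hat v(s)=0$ for $s\le d-\ell$. So $\hat v$ satisfies (\ref{zero}). By homogeneity, the cost $\mathcal{J}$ of $(\hat x,\hat v)$ is at least $\mu|\hat x(0)|^2$.

This cost is at most twice the sum of the costs of the two evaluations from time $t+\ell$ on. Given the history, each of $\omega$ and $\tilde\omega$ has probability at least $\lambda_{\min}^\ell$, where $\lambda_{\min}$ is the least positive transition probability. Therefore
\[
\mu\Delta_t^2\le4\lambda_{\min}^{-\ell}\,\E\Big[\sum_{s\ge0}\rho^{-s}\big(|x(t+\ell+s)|^2+|v(t+\ell+s)|^2\big)\ \Big|\ \F_t\Big].
\]
The expectation of the sum is at most $\rho^{t+\ell}\mathcal{J}\le2\mu\rho^{t+\ell}$. Dividing by $\mu$ and using $\rho<r$, we obtain
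\begin{equation}\label{delta}
\|\Delta_t\|\le C\gamma^t,\qquad t\ge0 .
\end{equation}

\subsection*{Step 3: conclusion}

Let $\phi_0=\phi(\theta(0))$. For $k\ge\tau$, put $t=k-\tau$. If $\phi(j)=\phi_0+k$, let $\xi_j(k)$ be the state reached from $x(t)$ along $\omega_{\theta(t)j}$ under the inputs $v(t),\dots,v(k-1)$. Put $\nu_{\phi_0+k}(k)=v(k)$. Set all other components of $\xi(k)$ and $\nu(k)$ equal to zero. Since $\mathcal{J}<\infty$, we have $\sup_k\gamma^{-k}\|\chi(k)\|<\infty$.

Consider the residual $\epsilon(k)$ on an edge $(i,j)$. It is zero unless $\phi(i)=\phi_0+k$. In that case:
\begin{itemize}
\item $\xi_j(k+1)$ is reached from $x(t)$ along the edge $(\theta(t),\theta(t+1))$ followed by $\omega_{\theta(t+1)j}$;
\item $A_{ij}\xi_i(k)+B_{ij}v(k)$ is reached from $x(t)$ along $\omega_{\theta(t)i}$ followed by the edge $(i,j)$.
\end{itemize}
Both paths have $\ell$ edges and end at $j$, so this component of the residual has norm at most $\Delta_t$. By (\ref{delta}) and $\gamma>g/2$, we get $\|\epsilon(k)\|\le C\gamma^k$ for $k\ge\tau$.

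Similarly, let $k\ge\ell$. Both $x(k)$ and $\xi_{\theta(k)}(k)$ are reached from $x(t-1)$ along paths of $\ell$ edges that end at $\theta(k)$. Hence
\[
\|x(k)-\xi_{\theta(k)}(k)\|\le\|\Delta_{t-1}\|\le C\gamma^k .
\]

Now take $k=d-\ell-N\ge\ell$. By (\ref{zero}), $\nu(k)=\dots=\nu(k+N)=0$, so the Claim applies. Since $g-\gamma\ge(r-\rho)/(2g)$, it gives
\[
\E|x(k)|^2\le C(r-\rho)^{-2q_1}\rho^k .
\]
Again by (\ref{zero}), $x(0),\dots,x(k)$ is a free motion from a unit vector. Lemma \ref{l3}, part 1), therefore yields
\[
(r/\rho)^{d-\ell-N}\le Cd^{\,q}(r-\rho)^{-2q_1}.
\]
If $r-\rho\ge1/d$, take logarithms and use $\log(r/\rho)\ge(r-\rho)/r$ to obtain
\[
(d-\ell-N)(r-\rho)\le C\log d .
\]
In either case $r-\rho\le C(\log d)/d$. Let $\rho$ decrease to $\max\{\rho_d(\Sigma),r/4\}$. For large $d$ the resulting bound rules out the value $r/4$, so $r-\rho_d(\Sigma)\le C(\log d)/d$. Enlarging $C$ covers the remaining $d\ge2$. \hfill$\Box$

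\section{Proof of Theorems 1 and 2 and Corollary 1}

\emph{Theorem \ref{th1}.} The last system in each reduction has $\rho_d=0$. Going backward with Lemma \ref{l3}, part 2), we get $\rho_d(\Sigma^\cC)\le\rho_*$ for every class. By Lemma \ref{l2}, part 3), $\rho_d\le\rho_*$.

If $\rho_*=0$, the lower bound is trivial. Otherwise $\rho_*=r(\Sigma_t)$ for some $\Sigma_t$ with $D(\Sigma_t)=0$. Lemmas \ref{l2} and \ref{l5} then give
\[
\rho_d\ge\rho_d(\Sigma_t)\ge\rho_*-C(\log d)/d .
\]
Monotonicity is Lemma \ref{l2}, part 1). The last assertion of the theorem is Example 1.

\medskip
\emph{Theorem \ref{th2}.} 1) Suppose $\rho_d<1$. By Lemma \ref{l2}, every $\Sigma_t$ of every class has $\rho_d(\Sigma_t)<1$. This includes the cores, and Lemma \ref{l4} gives $(\mathrm{H}_d)$ at the critical steps.

For the converse, fix a class. Start at its core, or at the final zero system if it has no core, and go backward. Each earlier step is a quotient by $D$, a step that records a number less than $1$, or a critical step. The implication $\rho_d(\Sigma_{t+1})<1\Rightarrow\rho_d(\Sigma_t)<1$ holds by Lemma \ref{l3} in the first two cases and by Lemma \ref{l4} in the third. So $\rho_d(\Sigma^\cC)<1$ for every class, and $\rho_d<1$.

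2) If the system is stabilizable at every delay, then $\rho_*=\lim\rho_d\le1$, and part 1) with $d=nL$ gives the rank conditions. Conversely, under (\ref{main}) there are no cores. Since $\dim\X\le nL$ at every step, Lemma \ref{l4} shows that $(\mathrm{H}_{nL})$ implies $(\mathrm{H}_d)$ for all $d$. Part 1) now applies at every delay.

3) In the first case, (\ref{rate}) gives $\rho_d\ge1$. In the second, $(\mathrm{H}_d)$ fails at some critical step for every $d\ge nL$.

\medskip
\emph{Corollary \ref{cor}.} Let $S$ be a nonzero invariant family. Then $A_iS_i\subset S_j$ for all $i,j$. By invertibility the $S_i$ have equal dimensions, so $S_j=A_iS_i$ for all $i,j$. Thus they are one common invariant subspace, which must be $\mathbb{R}^n$. In particular, the eigenvector $X$ that defines $M$ is positive definite. Every tuple $U\ge0$ is then dominated by a multiple of $X$, so $r=\spr(\T)$.

Suppose $\cW\ne0$. The map $\cE^{-1}\cA:\cW\to\cW$ has a complex eigenvector $\xi$, so that $A_i\xi_i=\alpha\xi_j$ for all $i,j$. Invertibility gives $\alpha\ne0$. Hence all $\xi_j$ are equal to one vector, which is a common eigenvector of the $A_i$ with eigenvalue $\alpha$. Its real and imaginary parts span a common invariant subspace on which all $A_i$ agree. This subspace must be $\mathbb{R}^n$, so the $A_i$ are all equal, a contradiction.

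Therefore $D=0$, and the reduction has one step, which records $\spr(\T)$. \hfill$\Box$

\section{Proof of Theorem 3}

By Theorem \ref{th2}, the two criteria follow once we show that, at a fixed delay, a stabilizing solution exists if and only if $\rho_d<1$ and (\ref{O}) holds. Write $\T_0$ for $\T_K$ with $K=0$. Equation (\ref{care}) has the two equivalent forms
\begin{equation}\label{two}
P_i=\bQ+\T_0^*(P)_i-K_i'W_iK_i,\qquad P_i=\bQ+K_i'RK_i+\T_K^*(P)_i .
\end{equation}

\emph{Necessity.} A stabilizing solution gives $\rho_d<1$. Suppose that $X\ne0$ violates (\ref{O}), and put $\bX_i=\diag(X_i,0)$. Then $\T_0(\bX)=\bX$ and $\bQ\bX_i=0$. Pairing the first form in (\ref{two}) with $\bX$ gives $K_i\bX_i=0$ for all $i$. Hence $\T_K(\bX)=\bX$, contrary to $\spr(\T_K)<1$.

\emph{Sufficiency.} For $\varepsilon>0$, run the iteration of Appendix A with weights $\bQ+\varepsilon I$ and $R$. It is bounded because $\rho_d<1$. Its limit $P^\varepsilon\ge\varepsilon I$ solves the corresponding CARE, and the gain $K^\varepsilon$ is stabilizing. Comparison of the finite horizon costs shows that $P^\varepsilon$ decreases as $\varepsilon\downarrow0$. Since $R>0$, the limit $P\ge0$ solves (\ref{care}) and $K^\varepsilon\to K$. Thus $\spr(\T_K)\le1$.

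If equality holds, there is a nonzero $\bX\ge0$ with $\T_K(\bX)=\bX$. Pairing the second form in (\ref{two}) with $\bX$ gives $\bQ\bX_i=0$ and $K_i\bX_i=0$. Hence $\bX=\T_0(\bX)=\T_0^d(\bX)$. After $d$ steps with zero input all stored inputs vanish, so $\bX_i=\diag(X_i,0)$. Then $X$ is nonzero and violates (\ref{O}). Therefore $\spr(\T_K)<1$.

\emph{Optimality and uniqueness.} Let $u$ be admissible, with $J<\infty$ and $\E|x(k)|^2\to0$. Since $R>0$, we have $\E|z(k)|^2\to0$. Completing the square in (\ref{ric}) and summing over $k$ gives
\[
J=z(0)'P_{\theta(0)}z(0)+\sum_{k\ge0}\E\big[(u(k)-K_{\theta(k)}z(k))'W_{\theta(k)}(u(k)-K_{\theta(k)}z(k))\big].
\]
As $W_i>0$, the feedback $u(k)=K_{\theta(k)}z(k)$ is the unique minimizer. The optimal cost determines $P$, so the stabilizing solution is unique. \hfill$\Box$

\end{document}
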